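# How many principal components does the network function-on-scalar Lasso need? An exact recovery law for deep groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The network function-on-scalar Lasso (NFL) estimates subject-specific coefficient functions from one curve per subject, after reducing each curve to $K$ scores. We determine how $K$ governs its ability to recover every subject's coefficients. We assume independent, symmetric sub-Gaussian predictors with bounded densities, coefficient jumps in general position, and deep groups, meaning that the boundary edges extend into the groups along long edge-disjoint paths. Recovery is then decided by the *ties*, the small sets of subjects with as many edges to other groups as to the rest of their own. Up to an error that decreases with the depth, the recovery probability is an explicit product of binomial probabilities over the minimal ties. If $s$ coefficient functions change at each of boundedly many minimal ties, and the smallest has $w$ subjects, there is a sharp transition at $K=s/(2w)$. For a chain, or a rectangular region of a lattice, it occurs at $K=s/2$.

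**Keywords:** function-on-scalar regression; network Lasso; functional principal components; exact recovery; phase transition

**Mathematics Subject Classification:** 62R10, 62J07, 60D05

## 1. Introduction

Function-on-scalar regression explains a curve by a vector of scalar predictors. Its Lasso version [2] uses the same coefficient functions for all subjects. Sha and Li [1] combined it with the network Lasso [3], so that each subject has its own coefficient functions and a graph penalty encourages neighbors to share them. They compute the resulting estimator, NFL, from $K$ functional principal component scores, with $K$ chosen by explained variance.

Existing theory for such estimators gives sufficient conditions. The error bound in [1] assumes a restricted eigenvalue condition for the block-diagonal design. That condition cannot hold with two or more predictors, because its cone contains a null vector supported on at most two coefficients of one subject. The network compatibility conditions of [4, 5] require the interior of the groups to dominate their boundary by a factor greater than one. Other sufficient conditions for pooling appear in [6, 7]. Predictor-wise fusion is analyzed in [8] for scalar spatial regression, and in [9] for networks of dynamical systems, where the guarantee on a grid needs a growing number of observations per node. For mean shifts without predictors, additional profiles are known to help locate change points [10].

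These results do not say what is gained by observing a curve instead of a number. Consider monitoring stations along a river, whose regression model changes at one point. The station next to the change has one neighbor of each kind, so the graph cannot decide where it belongs. The same holds at the corner of a rectangular region in a lattice. Such a subject violates the compatibility condition of [5], and only its own curve can settle the matter. How many components of that curve does NFL need?

This paper makes the following contributions, under the assumptions of Section 3.

(1) For deep groups, we give a condition that is necessary and sufficient for recovery with high probability, and we compute the probability that it holds (Theorem 1). No strict domination of the boundary is required. To our knowledge, this is the first such characterization for predictor-wise fusion with one response per subject.

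(2) We show that $K$ has a sharp threshold, set by the number of changing predictors and the size of the smallest tie (Corollary 1).

(3) We bound the error at every subject when recovery holds. Below the threshold, under a sign condition on the coefficients, the sparsity penalty cannot repair the failure (Theorem 2).

The binomial probabilities come from the theorem of Wendel and Cover [11, 12]. Donoho and Tanner [13] used that theorem for nonnegative solutions of underdetermined linear systems, and the obstruction at a single tie is of their kind. The main work here is to prove that the minimal ties are the only obstructions in the whole network.

Section 2 defines the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Network function-on-scalar Lasso model

### 2.1. Preliminaries

Fix orthonormal functions $\varphi_1,\dots,\varphi_K\in L^2[0,1]$, for instance population principal components, and represent each curve by its $K$ scores. The coefficient functions of subject $i$ form a $p\times K$ matrix $\beta^{\star i}$, and
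$$y_i=x_i^\top\beta^{\star i}+\varepsilon_i\in\mathbb R^K,\qquad i=1,\dots,n.$$
For a $p\times K$ matrix $b$ with rows $b_d$, put $\|b\|_1=\sum_d\|b_d\|$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

The subjects are the vertices of a graph with edge set $\mathcal E$ and $m$ edges. Integer weights are represented by parallel edges. The NFL estimator [1, (3.5)] is any minimizer $\widehat\beta$ of
$$\frac12\sum_i\|y_i-x_i^\top\beta^i\|^2+\alpha_1\sum_i\|\beta^i\|_1+\alpha_2\,\mathrm{TV}(\beta),\qquad \mathrm{TV}(\beta)=\sum_{ij\in\mathcal E}\|\beta^i-\beta^j\|_1. \tag{2.1}$$

**Definition 1.** For a given design, NFL *recovers* $\beta^\star$ if there are $\rho_0,\Gamma>0$ with the following property. For all errors, all $\alpha_2>0$ and all $0\le\alpha_1\le\rho_0\alpha_2$, every minimizer satisfies
$$\max_i\|\widehat\beta^i-\beta^{\star i}\|_1\le\Gamma\Big(\alpha_2+\frac{\sigma^2}{\alpha_2}\Big),\qquad \sigma=\max_i\|\varepsilon_i\|. \tag{2.2}$$

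With $\alpha_2=\sigma$ the error is at most $2\Gamma\sigma$. For small noise, thresholding the estimated differences therefore identifies exactly the edges across which the model changes.

### 2.2. Groups and ties

An edge $ij$ is *interior* if $\beta^{\star i}=\beta^{\star j}$, and a *boundary* edge otherwise. The *groups* are the connected components formed by the interior edges. Let $\mathcal B$ be the set of boundary edges, each taken in both orientations, and put $N=\max(1,|\mathcal B|)$. For $e=(i,j)\in\mathcal B$, let $U^e$ be the matrix obtained by normalizing the nonzero rows of $\beta^{\star j}-\beta^{\star i}$ to unit length.

For a subset $D$ of one group, let $\mathcal B_D$ consist of the elements of $\mathcal B$ that start in $D$, and put $\mathrm{out}(D)=|\mathcal B_D|$. Let $\mathrm{in}(D)$ be the number of edges between $D$ and the rest of its group.

**Definition 2.** A subset $D$ of a group is a *tie* if $|D|<p$ and $\mathrm{in}(D)=\mathrm{out}(D)\ge1$. It is *minimal* if it contains no other tie.

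Let $S_D$ be the set of predictors $d$ for which $U^e_d$ is the same nonzero vector $u_d$ for all $e\in\mathcal B_D$, and put $s_D=|S_D|$. If $D$ borders only one group, $s_D$ is the number of coefficient functions whose scores change there. The tie is *resolved* if
$$0\notin\operatorname{conv}\{z_d:d\in S_D\},\qquad z_d=(x_{id}u_d)_{i\in D}\in\mathbb R^{|D|K}.$$

An unresolved tie can slide toward the neighboring coefficients, at a different speed for each predictor, without changing any fitted value.

## 3. Theoretical properties

### 3.1. Statistical guarantees

**Assumption 1.** The $x_{id}$ are independent and symmetric, with variance one. Their densities and sub-Gaussian norms are at most $\kappa$, where $\kappa\ge1$.

**Assumption 2 (depth $L$).** Every group has at least $L$ subjects. For each $e=(i,j)\in\mathcal B$ there is a path of $L$ distinct subjects that starts at $i$ and stays in its group. These paths, called *corridors*, are pairwise edge-disjoint.

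**Assumption 3 (general position).** There is $\chi\in(0,1]$ such that:

- any $K$ or fewer nonzero rows of any $U^e$ are linearly independent, with least singular value at least $\chi$;
- if $e$ and $e'$ start in the same group, then for each $d$ either $U^e_d=U^{e'}_d$ or $\|U^e_d-U^{e'}_d\|\ge\chi$.

**Remark 1.** Assumption 3 holds almost surely, for some $\chi$, when the nonzero coefficient functions of the groups are independent Matérn draws, as in the simulations of [1]. Assumption 2 can be checked directly for the examples in Section 4.

Constants denoted by $C$ depend only on $\kappa$. Put $W(0,r)=1$ and, for $s\ge1$,
$$W(s,r)=2^{1-s}\sum_{j=0}^{r-1}\binom{s-1}{j}.$$

**Theorem 1.** *Let $\delta\in(0,1)$ and $\ell=\log(3mp/(\delta\chi))$. Put $\nu=1$ if every minimal tie is a single subject, and $\nu=p^2$ otherwise. Suppose that Assumptions 1–3 hold with $L\ge C\nu p\ell^2$. Then, with probability at least $1-\delta$, the following are equivalent:*

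*(i) every minimal tie is resolved;*

*(ii) $\beta^\star$ is the unique minimizer of $\mathrm{TV}(\beta)$ subject to $x_i^\top\beta^i=x_i^\top\beta^{\star i}$ for all $i$;*

*(iii) NFL recovers $\beta^\star$.*

*Moreover,*
$$\Big|\,\mathbb P(\text{NFL recovers }\beta^\star)-\prod_{D\text{ minimal tie}}W(s_D,|D|K)\Big|\le\delta. \tag{3.1}$$
*On the same event, under (i), one may take*
$$\rho_0=\frac1{4A},\qquad \Gamma=4N^2A\,\max_i\sum_j\Big(1+\frac1{8A\,d_{\max}}\Big)^{-\operatorname{dist}(i,j)},$$
*where $A=(CNp\ell/(\delta\chi))^{C\nu}$ and $d_{\max}$ is the maximum degree.*

Without ties the product is empty, and any $K\ge1$ suffices. On a chain the sum in $\Gamma$ is at most $33A$. Hence, for a fixed number of change points, $\Gamma$ grows only polylogarithmically with $n$.

**Corollary 1.** *In Theorem 1, suppose that $s_D=s$ for all minimal ties and that the smallest has $w$ subjects. For $\epsilon>0$, the recovery probability is*

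- *at most $e^{-2\epsilon^2s}+\delta$ if $wK\le(\frac12-\epsilon)s$;*
- *at least $1-Ne^{-2\epsilon^2s}-\delta$ if $wK\ge(\frac12+\epsilon)s$.*

This follows from Hoeffding's inequality, since $W(s,r)=\mathbb P(\mathrm{Bin}(s-1,\frac12)<r)$ and there are at most $N$ minimal ties.

**Remark 2.** Rescaling the score coordinates by nonzero factors changes $\chi$ but not the product in (3.1). Thus one component may explain 99% of the variance while about $s/2$ components are needed. Weak components do have a cost: a small $\chi$ increases both the required depth and $\Gamma$.

**Remark 3.** The bound (2.2) holds for all errors simultaneously. Scores computed from estimated functions $\widehat\varphi_k$ are therefore covered. For a response curve $Y_i$, they add at most $\|Y_i\|_{L^2}(\sum_k\|\widehat\varphi_k-\varphi_k\|_{L^2}^2)^{1/2}$ to $\|\varepsilon_i\|$.

### 3.2. Limits of recovery

Definition 1 includes $\alpha_1=0$, so one may ask whether a positive sparsity penalty breaks a tie in the right direction. For a tie $D$ and $i\in D$, let
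$$S_D^-=\{d\in S_D:\langle\beta_d^{\star i},u_d\rangle<0\}.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $D$ be a tie. With probability at least $1-W(|S_D^-|,|D|K)$, the design has the following property. For each $\rho>0$ there is $r_0>0$ such that, for all responses and all $\alpha_2>0$, every minimizer with $\alpha_1=\rho\alpha_2$ satisfies*
$$\max_i\|\widehat\beta^i-\beta^{\star i}\|_1\ge r_0.$$
*If $\mathrm{out}(D)=1$, then $r_0$ can be chosen independently of $\rho$.*

We have $S_D^-=S_D$ when, for example, each changing score vector has the same norm on both sides of the boundary. The lower threshold in Corollary 1 then persists for every fixed ratio $\rho$.

On a chain, each changing predictor belongs to $S_D^-$ on at least one side of the change, because the two inner products have a negative sum. So, without any sign condition, if $K\le(\frac12-\epsilon)s/2$, then with probability at least $1-e^{-\epsilon^2s}$ no positive tuning brings NFL close to $\beta^\star$.

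Assumption 2 excludes small sets with $\mathrm{in}(D)<\mathrm{out}(D)$. Additional components cannot compensate for such a set when $s$ is large.

**Proposition 1.** *Let Assumption 1 hold. Suppose that a subset $D$ of a group borders exactly one other group, that $s$ predictors change there, and that $\mathrm{in}(D)=\theta\,\mathrm{out}(D)$ with $\theta<1$. For every $K$, the recovery probability is at most $|D|/((1-\theta^2)s)$.*

## 4. Examples

Let $p\ge2$, let $L$ be as in Theorem 1, and suppose that $s$ predictors change across every boundary. In each example the corridors are straight paths perpendicular to the boundary. The minimal ties can be read off from Part 2 of the Appendix.

**Chain.** Suppose there are $g$ change points and every group has at least $2L$ subjects. The minimal ties are the $2g$ subjects adjacent to a change. The product in (3.1) is $W(s,K)^{2g}$.

**Strip.** Take a lattice strip of width $w<p$, cut transversally into two groups of length at least $L$. The minimal ties are the two columns adjacent to the cut. The product is $W(s,wK)^2$.

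**Rectangle.** In a square lattice, let one group be a rectangle with sides at least $2L$, surrounded by a margin of width at least $L$. Each corner is a tie. In the directed graph of Part 2, every inner boundary subject is reachable from a corner. The outer subjects along a side lie in one strongly connected component of size at least $p$. So the four corners are the only minimal ties, and the product is $W(s,K)^4$.

**Table 1.** The product in (3.1) for $s=20$, to three decimals.

| | $K=5$ | $K=8$ | $K=10$ | $K=12$ | $K=15$ |
|---|---|---|---|---|---|
| Chain, one change | 0.000 | 0.032 | 0.250 | 0.673 | 0.981 |
| Rectangle | 0.000 | 0.001 | 0.063 | 0.453 | 0.962 |
| Strip, $w=2$ | 0.250 | 0.996 | 1.000 | 1.000 | 1.000 |

The grouped simulations in [1] use disjoint cliques. These have no ties, so the transition cannot appear there.

## 5. Conclusions

For deep groups and the designs of Assumption 1, NFL recovers all subjects exactly when its minimal ties are resolved, apart from an event of small probability. A tie with $w$ subjects and $s$ changing predictors needs about $s/(2w)$ components. Explained variance alone does not reveal this requirement.

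The theory requires groups larger than $p$, and we have not optimized the noise constant $\Gamma$. Sparse models with $p\gg n$ and correlated designs remain open.

## Appendix

We use four published results.

**(F1)** [17, Theorem 4.6.1] Under Assumption 1, let $G_t$ be the sum of $x_ix_i^\top$ over $t$ fixed subjects. With probability at least $1-2e^{-\zeta^2}$,
$$\|G_t-tI\|\le C\big(\sqrt t(\sqrt p+\zeta)+(\sqrt p+\zeta)^2\big).$$

**(F2)** [18, Theorem 3.5] For Euclidean vectors $v_j$ and independent uniform signs, $\|\sum_j\pm v_j\|\le\zeta(\sum_j\|v_j\|^2)^{1/2}$ with probability at least $1-2e^{-\zeta^2/2}$.

**(F3)** [19, Theorem 1.1] Suppose each diagonal entry of a random $r\times r$ matrix $H$ is independent of all other entries and has density at most $\kappa$. Then $\mathbb P(|\det H|\le t^r)\le2\kappa rt$.

**(F4)** [11, 12] Suppose any $r$ or fewer of $z_1,\dots,z_s\in\mathbb R^r$ are linearly independent. Then the fraction of sign choices with $0\notin\operatorname{conv}\{\pm z_1,\dots,\pm z_s\}$ is $W(s,r)$.

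For Theorem 1, choose sufficiently large constants $C_1,\dots,C_4$, in that order, and put
$$\xi=C_1\sqrt\ell,\qquad T=\lceil C_2p\ell\rceil,\qquad \mu=\Big(\frac{\delta\chi}{C_3Np\xi}\Big)^{C_3\nu},\qquad k=\lceil C_4\nu\ell\rceil.$$
The depth hypothesis gives $L\ge kT$. Also $n,N\le2m$. For $h=(h^1,\dots,h^n)$, let $\mathrm{TV}_0(h)$ be the part of $\mathrm{TV}(h)$ on interior edges, and define
$$F(h)=\mathrm{TV}_0(h)-\sum_{e=(i,j)\in\mathcal B}\langle U^e,h^i\rangle,\qquad R(h)=\sum_i\|x_i^\top h^i\|.$$
By convexity,
$$\mathrm{TV}(\beta^\star+h)-\mathrm{TV}(\beta^\star)\ge F(h). \tag{A.1}$$
Finally, let $\psi_e(b)=\|b\|_1-\langle U^e,b\rangle$. This function is subadditive and lies between $0$ and $2\|b\|_1$.

### Part 1. Blocks of subjects

**Lemma 1.** *Fix distinct subjects $i_1,\dots,i_T$ and a matrix $U$ with row norms at most one. Let $\zeta\ge1$ and $T\ge Cp\zeta^2$. With probability at least $1-4Tpe^{-\zeta^2/2}$, for all $h$,*
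$$\max_t\|h^{i_t}\|_1\le3\sqrt p\,V+R',\qquad \langle U,h^{i_T}\rangle\le2V+R', \tag{A.2}$$
*where $V=\sum_{t<T}\|h^{i_t}-h^{i_{t+1}}\|_1$ and $R'=\sum_t\|x_{i_t}^\top h^{i_t}\|$.*

*Proof.* Let $G_t=\sum_{j\le t}x_{i_j}x_{i_j}^\top$. By (F1), with probability at least $1-2Te^{-\zeta^2}$, we have $\|G_t-tI\|\le\vartheta T$ for all $t\le T$, where $\vartheta=C(\sqrt p+\zeta)/\sqrt T\le1/4$. Then $G_T\succeq TI/2$, and $B_t=G_tG_T^{-1}-(t/T)I$ has norm at most $4\vartheta$.

For any $U'$ with row norms at most one, put $r_t=x_{i_t}^\top G_T^{-1}U'$ and $\Phi_t=G_tG_T^{-1}U'$. Then $\sum_t\|r_t\|^2\le2p/T\le1$. Summation by parts gives
$$\langle U',h^{i_T}\rangle=\sum_t\langle r_t,x_{i_t}^\top h^{i_t}\rangle+\sum_{t<T}\langle\Phi_t,h^{i_{t+1}}-h^{i_t}\rangle.$$
The rows of $\Phi_t$ have norm at most $1+4\vartheta\sqrt p\le2\sqrt p$. Taking the supremum over $U'$ gives $\|h^{i_T}\|_1\le2\sqrt pV+R'$, and the first inequality follows.

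Now take $U'=U$. Randomly changing the signs of the predictors preserves the law of $B_t$, and multiplies the off-diagonal entries of any one row by independent signs. By (F2), with probability at least $1-2Tpe^{-\zeta^2/2}$, every row of every $B_tU$ has norm at most $(1+\zeta)\|B_t\|$. The rows of $\Phi_t$ therefore have norm at most
$$1+4\vartheta\min(1+\zeta,\sqrt p)\le1+C\zeta\sqrt{p/T}\le2.$$
This proves the second inequality. ∎

Shorten each corridor to its first $k(T-1)+1$ subjects. Divide it into $k$ blocks of $T$ subjects, with consecutive blocks sharing an endpoint. For these blocks use $U=U^e$.

Also list each group in depth-first order, and cover the list by blocks of $T$ consecutive subjects, using each subject at most twice. As in [16], the variation of $h$ along these lists is at most $2\mathrm{TV}_0(h)$, because a depth-first tour crosses each tree edge twice.

The total length of all blocks is at most $6m$. Taking $\zeta^2=2\log(96mp/\delta)$, we obtain (A.2) for all blocks with probability at least $1-\delta/4$. Summing over the covering blocks gives
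$$\sum_i\|h^i\|_1\le T\big(12\sqrt p\,\mathrm{TV}_0(h)+2R(h)\big). \tag{A.3}$$

### Part 2. Ties as source components

Direct each shortened corridor away from its starting point. Call the other interior edges *free*, and give them both directions. A *source component* is a strongly connected component that no arc enters. The next argument follows the residual-graph description of minimum cuts [15].

Let $D$ be a nonempty subset of a group with $|D|<p$. Every corridor starting in $D$ must leave it, and the first exits use distinct edges. Thus $\mathrm{in}(D)\ge\mathrm{out}(D)$. Equality holds exactly when these first exits are the only interior edges leaving $D$, which happens exactly when no arc enters $D$.

Hence the minimal ties are precisely the source components with fewer than $p$ subjects. In particular, they are disjoint.

In a group with a boundary, every source component contains the start of a corridor. Otherwise it would meet no corridor, all its interior edges would be free, and it would be the whole group. So these groups contain at most $N$ source components. In each such component with at least $p$ subjects, select a subset of exactly $p$ subjects.

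### Part 3. Quantitative resolution

**Lemma 2.** *With probability at least $1-\delta/2$, we have $\max_{i,d}|x_{id}|\le\xi$, and for all $b$,*
$$\mu\|b\|_1\le\max_{e\in\mathcal B_D}\psi_e(b)+\sum_{i\in D}\|x_i^\top b\| \tag{A.4}$$
*for every resolved minimal tie $D$. On the same event, (A.4) holds without its first right-hand term for every selected set of $p$ subjects.*

*Proof.* The bound on the entries fails with probability at most $\delta/4$.

*Selected sets.* Consider the $p\times p$ design of such a set. Let $v$ be a unit vector orthogonal to all columns except column $d$, chosen as a function of those columns. Some entry of $v$ has modulus at least $p^{-1/2}$. So the inner product of $v$ with column $d$ has conditional density at most $\kappa\sqrt p$.

With probability at least $1-\delta/8$, all these inner products have modulus at least $t=\delta/(16\kappa Np^{3/2})$. Then $t\|b_d\|\le\sum_{i\in D}\|x_i^\top b\|$ for each $d$, which proves the claim.

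*Singular values at a tie.* Let $J\subseteq S_D$ with $1\le|J|\le|D|K$, and let $Z_J$ have columns $z_d$, $d\in J$. Assign each $d\in J$ to a subject $i(d)\in D$, with at most $K$ indices per subject. Within each class, let $(u_d^*)$ be the basis dual to $(u_d)$ in their span. Let $Y$ have columns $u_d^*$, each placed in the coordinates of subject $i(d)$. Assumption 3 gives $\|Y\|\le1/\chi$.

The matrix $H=Y^\top Z_J$ has entries
$$H_{d'd}=x_{i(d'),d}\langle u_{d'}^*,u_d\rangle.$$
The variable $x_{i(d),d}$ occurs only in the diagonal entry $H_{dd}$, with coefficient one. Thus (F3) applies. In particular,
$$\text{almost surely, any } |D|K \text{ or fewer of the } z_d \text{ are linearly independent.} \tag{A.5}$$

Take $t=\delta/(16\kappa Np2^p)$. With probability at least $1-\delta/8$, we have $|\det H|\ge t^{|J|}$ for all minimal ties and all $J$. Since $\|H\|\le p\xi/\chi$, this gives
$$\sigma_{\min}(Z_J)\ge\chi\,\sigma_{\min}(H)\ge\big(t\chi/(p\xi)\big)^p.$$
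If all minimal ties are singletons, use instead the event that $|x_{id}|\ge t=\delta/(16\kappa Np)$ at those subjects. It has probability at least $1-\delta/8$ and gives $\sigma_{\min}(Z_J)\ge t\chi$.

Suppose $D$ is resolved, and put $\omega=\min(1,\operatorname{dist}(0,\operatorname{conv}\{z_d\}))$, with $\omega=1$ if $S_D$ is empty. The nearest point of the hull lies in a supporting hyperplane that misses zero. By Carathéodory's theorem, it is a convex combination of linearly independent $z_d$. Hence
$$\omega\ge\min\big(1,\,p^{-1/2}\min_J\sigma_{\min}(Z_J)\big).$$
In both cases the choice of $\mu$ ensures that
$$\eta:=\big(\omega\chi/(12p^2\xi)\big)^2\ge\mu.$$

*The inequality.* Normalize $\|b\|_1=1$. We may assume $\psi_e(b)\le\eta$ for all $e\in\mathcal B_D$, since otherwise (A.4) is immediate. Then
$$\big\|b_d-\|b_d\|U_d^e\big\|^2\le2\|b_d\|\big(\|b_d\|-\langle U_d^e,b_d\rangle\big)\le2\eta.$$
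For $d\notin S_D$, either all $U_d^e$ vanish or two of them are at least $\chi$ apart. In both cases $\|b_d\|\le3\sqrt\eta/\chi$.

Define $\widetilde b_d=\|b_d\|u_d$ on $S_D$ and $\widetilde b_d=0$ elsewhere. Then
$$\|b-\widetilde b\|_1\le3p\sqrt\eta/\chi=\omega/(4p\xi),$$
so $\|\widetilde b\|_1\ge3/4$. Consequently,
$$\sum_{i\in D}\|x_i^\top b\|\ge\Big\|\sum_{d\in S_D}\|b_d\|z_d\Big\|-p\xi\|b-\widetilde b\|_1\ge\frac{3\omega}4-\frac\omega4\ge\mu.\qquad∎$$

By (A.5), symmetry and (F4), a tie is resolved with probability $W(s_D,|D|K)$. Minimal ties are disjoint, so their resolutions are independent. Thus (3.1) follows once the equivalence in Theorem 1 is proved.

### Part 4. The global inequality

Work on the events of Parts 1 and 3, and assume (i). We prove that
$$\sum_i\|h^i\|_1\le A\big(F(h)+2NR(h)\big)\qquad\text{for all }h. \tag{A.6}$$
If there is no boundary, this follows from (A.3). Otherwise write $R=R(h)$, and let $M$ be the maximum of $\|h^i\|_1$ over the shortened corridors.

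*Contraction along a corridor.* We contract once on each block, in the spirit of the golfing scheme [14]. On corridor $e$, let $c_{e,j}$ be the value of $\langle U^e,h^i\rangle$ at the end of block $j$, and let $c_{e,0}$ be its value at the start. Let $E_{e,j}$ be the sum of $\psi_e(h^i-h^{i'})$ over the arcs $i\to i'$ of block $j$. The variation on that block is
$$V_{e,j}=E_{e,j}+c_{e,j-1}-c_{e,j}.$$
Define the nonnegative quantity
$$E=\sum_{e,j}E_{e,j}+\sum_{ii'\text{ free}}\|h^i-h^{i'}\|_1+\sum_e\max(-c_{e,k},0).$$
Telescoping gives
$$F(h)=E-\sum_e\max(c_{e,k},0),\qquad \mathrm{TV}_0(h)\le E+NM. \tag{A.7}$$

The second inequality in (A.2) rearranges to
$$c_{e,j}\le\tfrac23c_{e,j-1}+\tfrac23E_{e,j}+\tfrac13R'_{e,j},$$
where $R'_{e,j}$ is the part of $R$ on the block. A subject belongs to at most two blocks of one corridor, so
$$c_{e,j}\le(2/3)^jM+\tfrac23\sum_{j'\le j}E_{e,j'}+R. \tag{A.8}$$
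Combining (A.7) and (A.8),
$$F(h)\ge E/3-N(2/3)^kM-NR. \tag{A.9}$$

*Approximate monotonicity.* Put $Q=E+R+(2/3)^{k-1}M$. By (A.8), $V_{e,k}\le Q$. The first inequality in (A.2) then bounds $\|h^i\|_1$ by $4\sqrt pQ$ at the end of each corridor. By subadditivity,
$$\psi_e(h^i)\le9\sqrt p\,Q\qquad\text{at every subject $i$ of corridor }e. \tag{A.10}$$
For an arc $i\to j$ of that corridor,
$$\|h^i-h^j\|_1=\psi_e(h^i-h^j)+\langle U^e,h^i-h^j\rangle\le\|h^i\|_1-\|h^j\|_1+10\sqrt p\,Q.$$
For a free arc, the same bound holds with $2\|h^i-h^j\|_1$ in place of $10\sqrt pQ$.

A simple directed path contains at most $NkT$ corridor arcs and uses each free edge at most once. Thus, whenever $j$ is reachable from $i$,
$$\|h^i-h^j\|_1\le\|h^i\|_1-\|h^j\|_1+\Lambda Q,\qquad \Lambda=12\sqrt p\,NkT. \tag{A.11}$$
In particular, $\|h^j\|_1\le\|h^i\|_1+\Lambda Q$. If $i$ and $j$ lie in the same strongly connected component, adding (A.11) in both directions gives $\|h^i-h^j\|_1\le\Lambda Q$.

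*Control at the sources.* Take a source component in a group with a boundary, and let $b=h^i$ for one of its subjects. Apply Lemma 2 to the component if it is a tie, and to its selected subset otherwise.

For a tie, (A.10) bounds the first right-hand term of (A.4) by $3\Lambda Q$. In either case the second term is at most $R+p\xi\Lambda Q$. Hence $\|b\|_1\le5p\xi\Lambda Q/\mu$. Every corridor subject is reachable from such a source component, so
$$M\le A_0Q,\qquad A_0=6p\xi\Lambda/\mu.$$

Since $\log(NA_0/k)\le C\nu\ell$, the choice of $k$ gives $NA_0(2/3)^{k-1}\le1/12$. Therefore $M\le2A_0(E+R)$. Substitution in (A.9) yields
$$E+R\le6\big(F(h)+2NR\big).$$
By (A.7), $\mathrm{TV}_0(h)\le3NA_0(E+R)$. Now (A.3) proves (A.6) with the constant $228\,T\sqrt p\,NA_0$, which is at most the $A$ of Theorem 1.

### Part 5. Statement (i) implies (ii) and (iii)

If $h\ne0$ and $R(h)=0$, then (A.6) gives $F(h)>0$. With (A.1), this proves (ii).

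For (iii), put $h=\widehat\beta-\beta^\star$ and $\rho=\alpha_1/\alpha_2\le1/(4A)$. The optimality conditions are
$$\frac{x_i(\varepsilon_i-x_i^\top h^i)}{\alpha_2}=\rho g_i+\sum_{j\sim i}f_{ij}. \tag{A.12}$$
Here $g_i$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta^i$, and $f_{ij}=-f_{ji}$ is one at $\widehat\beta^i-\widehat\beta^j$.

Let $q_{ij}(b)=\|b\|_1$ on interior edges and $q_{ij}(b)=-\langle U^{(i,j)},b\rangle$ on boundary edges. Then $F(h)=\sum_{ij\in\mathcal E}q_{ij}(h^i-h^j)$. Moreover,
$$\langle f_{ij},h^i-h^j\rangle\ge q_{ij}(h^i-h^j).$$
This is an equality on interior edges, and follows from monotonicity of the subdifferential on boundary edges. Both sides are positively homogeneous and 1-Lipschitz, for $\|\cdot\|_1$, in the difference $h^i-h^j$.

Fix a subject $i_0$ and put
$$\gamma=\frac1{8Ad_{\max}},\qquad \pi_i=(1+\gamma)^{-\operatorname{dist}(i,i_0)},\qquad \widetilde h^i=\pi_ih^i.$$
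On each edge, $\widetilde h^i-\widetilde h^j$ differs from $\pi_i(h^i-h^j)$ by at most $\gamma\|\widetilde h^j\|_1$. Hence
$$\langle f_{ij},\widetilde h^i-\widetilde h^j\rangle\ge q_{ij}(\widetilde h^i-\widetilde h^j)-2\gamma\|\widetilde h^j\|_1.$$
Pair (A.12) with $\widetilde h^i$ and sum over $i$. Writing $a_i=\|x_i^\top h^i\|$, we obtain
$$F(\widetilde h)\le(\rho+2\gamma d_{\max})\sum_i\|\widetilde h^i\|_1+\sum_i\pi_i\frac{\sigma a_i-a_i^2}{\alpha_2}.$$
Apply (A.6) to $\widetilde h$, and use $\rho+2\gamma d_{\max}\le1/(2A)$. This gives
$$\frac1{2A}\sum_i\|\widetilde h^i\|_1\le\sum_i\pi_i\frac{(\sigma+2N\alpha_2)a_i-a_i^2}{\alpha_2}\le\frac{(\sigma+2N\alpha_2)^2}{4\alpha_2}\sum_i\pi_i.$$
Since $\widetilde h^{i_0}=h^{i_0}$, we obtain (2.2) with the stated $\Gamma$.

### Part 6. Failure of recovery

We first record a consequence of (iii). Take $\varepsilon=0$ and $\alpha_1=0$. Minimizers exist, because (2.1) is a coercive function of the fitted values and edge differences. They satisfy $\mathrm{TV}(\widehat\beta)\le\mathrm{TV}(\beta)$ for every $\beta$ feasible in (ii). Letting $\alpha_2\to0$ in (2.2) shows that
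$$\text{(iii) implies that $\beta^\star$ is a minimizer of the problem in (ii).} \tag{A.13}$$

*Completion of the proof of Theorem 1.* Suppose a tie $D$ is unresolved, so that $\sum_d\lambda_dz_d=0$ for some convex weights $\lambda_d$. Put $b_d=\lambda_du_d$ on $S_D$ and $b_d=0$ elsewhere. Then $\|b\|_1=1$, and $x_i^\top b=0$ for $i\in D$.

Let $\beta'=\beta^\star+\tau b\mathbf 1_D$ with $\tau>0$ small. The penalty falls by $\tau$ on each boundary edge at $D$, and rises by $\tau$ on each interior edge leaving $D$. So $\beta'$ has the same fitted values and total variation as $\beta^\star$, and (ii) fails.

If (iii) held, then (A.13) would give Lagrange multipliers $r_i$ with $(x_ir_i)_i\in\partial\,\mathrm{TV}(\beta^\star)$. For $\varepsilon_i=\alpha_2r_i$ and $\alpha_1=0$, both $\beta^\star$ and $\beta'$ would minimize (2.1). Then (2.2) would give $\tau\le\Gamma\alpha_2(1+\max_i\|r_i\|^2)$, which is false for small $\alpha_2$. ∎

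*Proof of Theorem 2.* The proof of (A.5) uses only Assumptions 1 and 3 and applies to any tie. By (F4), zero belongs to $\operatorname{conv}\{z_d:d\in S_D^-\}$ with the stated probability.

On this event, construct $b$ as above, with support in $S_D^-$. For small $\tau$, adding $\tau b\mathbf 1_D$ to $\beta^\star$ preserves $\mathrm{TV}$ and strictly decreases $\sum_i\|\beta^i\|_1$. Fix $\rho>0$. By continuity, the same addition strictly decreases $\rho\sum_i\|\beta^i\|_1+\mathrm{TV}(\beta)$ for all $\beta$ near $\beta^\star$. It never changes the fitted values. So no such $\beta$ minimizes (2.1), whatever the responses.

Now suppose $\mathrm{out}(D)=1$, with boundary edge $(i,j)$. Zero is almost surely interior to the hull whenever it belongs to it. Indeed, by (A.5), the points $z_d$ on a supporting hyperplane through zero would be linearly independent, so zero could not be a convex combination of them.

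For $\beta$ near $\beta^\star$, replace each $u_d$, $d\in S_D^-$, by the direction $\widehat u_d$ of $\beta_d^j-\beta_d^i$. The perturbed hull still contains zero, and gives a matrix $\widehat b$ as before. Adding $\tau\widehat b\mathbf 1_D$ preserves the fitted values. It reduces the penalty on the boundary edge by $\tau$, and raises that on the single interior edge leaving $D$ by at most $\tau$.

For a small fixed $\tau$ and a small enough neighborhood of $\beta^\star$,
$$\langle\beta_d^{i'}+t\widehat u_d,\widehat u_d\rangle<0\qquad\text{for all } i'\in D,\ d\in S_D^-,\ 0\le t\le\tau.$$
So the sparsity penalty strictly decreases. This neighborhood does not depend on $\alpha_1$ or $\alpha_2$. ∎

*Proof of Proposition 1.* All $e\in\mathcal B_D$ share one matrix $U$. Restrict to its $s$ nonzero rows, and let $P$ be the orthogonal projection of $\mathbb R^s$ onto the span of the restricted vectors $x_i$, $i\in D$. Put $b=(I-P)U$, extended by zero to the other rows. Then $x_i^\top b=0$ on $D$, and
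$$\langle U,b\rangle=\|b\|_F^2=s-\|PU\|_F^2,\qquad \|b\|_1\le\sqrt s\,\|b\|_F.$$
The directional derivative of $\mathrm{TV}$ at $\beta^\star$ along $b\mathbf 1_D$ is
$$\mathrm{in}(D)\|b\|_1-\mathrm{out}(D)\langle U,b\rangle.$$
It is negative if $\|PU\|_F^2<(1-\theta^2)s$, and recovery then fails by (A.13).

By sign symmetry, the off-diagonal entries of $P$ have mean zero. Hence $\mathbb E\|PU\|_F^2=\mathbb E\operatorname{tr}P\le|D|$, and Markov's inequality completes the proof. ∎
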